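# Pointwise limits of kernel averages force rectifiability: product kernels and $\ell^p$ windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit theory for kernel statistics under a singular regressor distribution $F$ rests on the local averages $h^{-d}\int K((y-x)/h)\,dF(y)$, $d>0$. We show that these have a positive finite limit at almost every point exactly when $d$ is an integer and $F$ is $d$-rectifiable. The result holds in every dimension for a class of product kernels containing the Epanechnikov and quartic kernels, and for the uniform kernel on the $\ell^p$ ball, $1<p<\infty$. The case $p=2$ is Preiss's density theorem, which the proof does not use. For these kernels, rectifiability already follows when the upper and lower limits are positive, finite and within a fixed factor of each other. The cases $p=1$ and $p=\infty$ are not settled.

## 1. Introduction

The variance of a kernel statistic depends on how much probability the kernel collects around a typical observation. For a distribution $F$ on $\mathbb R^q$, a kernel $K$ and an exponent $d>0$, put
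$$
\Theta_h(x)=h^{-d}\int K\Big(\frac{y-x}{h}\Big)\,dF(y). \tag{1}
$$
If $F$ has a density, then $d=q$ and (1) converges by Lebesgue differentiation. Smaller exponents arise for singular distributions in density estimation [8], kernel regression [17] and specification testing [7].

Kankanala and Zinde-Walsh [7] extend the test of Zheng [19] to such distributions. In their Remark 1 they ask when the local limits behind its asymptotic variance exist, and they appeal to the theorems of Marstrand [12] and Preiss [14]. These say that a positive finite density forces an integer exponent and rectifiability. Both theorems concern Euclidean balls, and Preiss's proof depends on $|x-y|^2$ being a polynomial. It does not apply to the product kernels used in the test.

Much less is known for other windows. Ellipsoids are treated in [3], and dimension one in metric spaces in [2]. Lorent proved that the exponent is an integer for polytopes when $d\le2$ [11], and that locally $2$-uniform measures for cubes in $\mathbb R^3$ are rectifiable [10]. Del Nin and Merlo [5] proved that the exponent is an integer for every norm in the plane.

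Theorem 3.4 establishes rectifiability in all dimensions and codimensions for the kernels listed in Lemma 3.1. These include the Epanechnikov and quartic product kernels and the $\ell^p$ balls with $1<p<\infty$. The latter have boundaries that are not $C^2$ when $p<2$ and whose curvature vanishes in places when $p>2$. Corollaries 3.5 and 3.6 characterize the distributions for which the normalized density estimator, and the local variance of the test, converge to positive limits. Remark 1 of [7] is stated for cubes, and that case remains outside our results.

The proof compares the mass of $F$ with the area of a tangent plane $V$. An unrectifiable measure contains, near almost every point, pairs of points whose difference is steep relative to $V$. We choose a variable bandwidth much larger than these pairs. At that bandwidth, spreading mass away from $V$ lowers the kernel average, so extra mass is needed to keep (1) constant. The excess is only polynomially small in the ratio of the scales. The errors are either a small fraction of it or smaller than any prescribed power. This contradicts the flatness of the measure at the initial scale.

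The idea that steep pairs create excess mass goes back to the Marstrand–Mattila criterion [13, Chapter 16]. The variable bandwidth is a stopping-time function in the manner of David and Semmes [4].

Section 2 gives the assumptions, Section 3 the main results and Section 4 their limitations. The supplement (Sections 5 and 6) proves the central proposition.

## 2. Framework and assumptions

A kernel is a bounded, compactly supported Borel function $K\ge0$ that is bounded away from zero near the origin. A Radon measure is *$m$-rectifiable* if it is absolutely continuous with respect to Hausdorff measure $\mathcal H^m$ and is carried by countably many Lipschitz images of $\mathbb R^m$.

### 2.1 Notation

Let $\Theta^*$ and $\Theta_*$ be the upper and lower limits of (1) as $h\downarrow0$. Balls $B(x,r)$ are closed, and $a\lesssim b$ means $a\le Cb$. For a function $g$ on an $m$-dimensional subspace $V$, let $g_r=r^{-m}g(\cdot/r)$. Convolutions and Fourier transforms are taken along $V$. Measures converge vaguely.

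### 2.2 Assumptions

**Assumption 1.** $K$ is even, log-concave, compactly supported and $C^1$, with $K(0)>0$.

**Assumption 2.** There are $p>1$, $\kappa>\bar p:=\max(2,p)$ and an integer $D>\kappa$ with the following property. Every nonzero subspace $V$ admits a decomposition $\mathbb R^q=Y\oplus Z$, $V\subset Y$, such that the following hold, with constants that may depend on $V$.

1. $0\le K(y)-K(y+z)\lesssim|z|^p$ for $y\in Y$, $z\in Z$. Near the origin, $K(y)-K(y+z)\gtrsim|z|^p$.
2. $-\log K|_Y$ is strongly convex near some point of $V$, and $y\mapsto K(y+\cdot)$ is a $C^2$ map from $Y$ to $L^1(V)$.
3. On each ball of radius $r\le 1$ in $V$, $K$ is within $O(r^{\kappa-1})$ of a polynomial of degree at most $D$. There is also a finite set $\mathcal L$ of linear forms on $Y$, none identically zero on $V$, such that
$$
r^j\,|\nabla_Y^j(K*\psi_r)(y)|\lesssim_\psi\ r^\kappa+r^{\kappa-1}\sum_{\ell\in\mathcal L}\Big(1+\frac{|\ell(y)|}{r}\Big)^{-2} \tag{2}
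$$
for $y\in Y$, $j=0,1,2$, $r\le1$ and every $\psi\in C_c^\infty(V)$ that annihilates polynomials of degree at most $D$.

The exponent $\bar p$ measures how quickly the kernel responds to displacement away from $V$. The exponent $\kappa$ measures its average smoothness along $V$, allowing singularities on hyperplanes.

We call a kernel *admissible* if some mixture $\int K(\cdot/t)\,d\omega(t)$ satisfies Assumptions 1 and 2, where $\omega$ is a finite positive measure on $(0,1]$.

## 3. Main results

### 3.1 Classes of kernels

**Lemma 3.1.** *The following kernels are admissible.*

*(a) $K(x)=\prod_ik(x_i)$, where $k\ge0$ is even, vanishes for $|t|\ge1$, is $C^3$ on $[-1,1]$, has $k''(0)<0$, and $k^{1/\gamma}$ is concave on $[-1,1]$ for some $\gamma>0$.*

*(b) $K(x)=\mathbf 1\{\|x\|_p\le1\}$, for $1<p<\infty$.*

*(c) Any $C^{2,1}$ kernel that satisfies Assumption 1 and has a negative definite Hessian at $0$.*

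Class (a) contains the Epanechnikov, quartic, triweight and cosine kernels. It is closed under squaring.

*Proof.* (c) Take $Z=\{0\}$, $p=2$, $\kappa=3$, $D=4$ and $\mathcal L=\emptyset$. Taylor's theorem gives (2).

(a) Let $w\ge0$ be a smooth log-concave bump supported in $[1/2,1]$, and put $\tilde K(x)=\int K(x/t)\,t^{q\gamma}w(t)\,dt$. Each function $t\,k^{1/\gamma}(x_i/t)$ is concave on $\{|x_i|\le t\}$, so the integrand is jointly log-concave. Marginals of log-concave functions are log-concave [15], so $\tilde K$ is log-concave. Its Hessian at $0$ is a negative multiple of the identity.

In a third distributional derivative of $K$, at most one factor is differentiated more than once. The singular terms are therefore $\delta(x_i\pm1)$ times a bounded function of the other coordinates, and $\delta'(x_i\pm1)$ times a Lipschitz function of them. Integration in $t$ turns both into bounded functions. Hence $\tilde K\in C^{2,1}$, and (c) applies.

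(b) Use the mixture $\tilde K(x)=\exp\{-1/(1-\|x\|_p^p)\}\mathbf 1\{\|x\|_p<1\}$, which satisfies Assumption 1. Let $I$ index the coordinates that are not identically zero on $V$. Let $Y$ and $Z$ be the coordinate subspaces for $I$ and its complement. Take $\mathcal L=\{y_i:i\in I\}$, $\kappa=p+1$ and $D=\lceil p\rceil+2$.

Part 1 of Assumption 2 is immediate. Strong convexity holds near any small $v\in V$ with $v_i\ne0$ for all $i\in I$. We have $|\nabla_Y^2\tilde K|\lesssim1+\sum_I|y_i|^{p-2}$, which is locally uniformly integrable on translates of $V$. This gives part 2.

The kernel is Hölder of order $p$, which gives the polynomial approximation in part 3. To check (2), put $\Delta=\min_I|y_i|$. If $\Delta\le Cr$, the left side is $O(r^p)$. This follows from Hölder regularity when $j\le p$, and from averaging the bound on $\nabla_Y^2\tilde K$ when $j=2>p$. If $\Delta>Cr$, derivatives of order $D$ are $O(1+\Delta^{p-D})$ nearby. The left side is then $O(r^{p+1}+r^p(r/\Delta)^2)$. ∎

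### 3.2 Flat approximations

Call $\nu\ne0$ *$(K,d)$-uniform* if $\int K((y-x)/r)\,d\nu(y)=r^d$ for all $x\in\operatorname{supp}\nu$ and $r>0$. Its *rescalings* are the measures $r^{-d}\nu(x+r\,\cdot)$ with $x\in\operatorname{supp}\nu$. For continuous $K$, they form a relatively compact family whose limits are uniform. By a diagonal argument, a limit of rescalings of such a limit is again a limit of rescalings of $\nu$.

The next lemma supplies the initial plane. It combines the level-set idea of [9] with a divergence argument familiar from varifold theory [6].

**Lemma 3.2.** *Let $K$ be an even $C^1$ kernel, and let $\nu$ be $(K,d)$-uniform. Then $d\in\{0,\dots,q\}$, and some limit of rescalings of $\nu$ is a multiple of Lebesgue measure on a $d$-dimensional subspace.*

*Proof.* Local finiteness gives $d\ge0$. If $d=0$, letting $r\to0$ and $r\to\infty$ shows that $\nu$ is one atom. This covers $q=0$. Let $d>0$ and use induction on $q$.

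Suppose that $x\mapsto\int K((x-y)/r)\,d\nu(y)$ has a nonzero gradient at some support point, for some $r$. Near that point the support lies in a $C^1$ hypersurface. A blow-up there lies in a hyperplane, and the induction hypothesis applies.

Otherwise all these gradients vanish on the support. Since $\nabla K$ is odd, every $\zeta\in C_c^\infty$ satisfies
$$
\iint(\zeta(x)-\zeta(y))\,\nabla K\Big(\frac{x-y}r\Big)\,d\nu\,d\nu=0 .
$$
Dividing by $r^{d+1}$ gives $\int A_r\nabla\zeta\,d\nu=O(r)$, where
$$
A_r(x)=r^{-d}\int\nabla K\Big(\frac{x-y}r\Big)\Big(\frac{x-y}r\Big)^{\!\top}d\nu(y).
$$
These matrices are uniformly bounded. Differentiating the uniformity identity in $r$ gives $\operatorname{tr}A_r=-d$. A weak-$*$ limit $A\in L^\infty(\nu)$ as $r\to0$ thus satisfies $\int A\nabla\zeta\,d\nu=0$ and $\operatorname{tr}A=-d$.

A blow-up at a Lebesgue point $x$ of $A$ is invariant under translation along a nonzero row of $A(x)$. It is therefore the product of Lebesgue measure on a line and a measure on $\mathbb R^{q-1}$. The latter is uniform with exponent $d-1$ for the kernel obtained by integrating $K$ along that line. Apply the induction hypothesis to it. ∎

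Now let $K$ satisfy Assumptions 1 and 2, and fix a subspace $V$ of dimension $m\ge1$. Normalize Lebesgue measure on $V$ by $\int_VK\,dv=1$. Take any complement of $V$ in $Y$, and replace each of its vectors $u$ by $u+\int_Vv\,\partial_uK(v)\,dv$. This gives a complement $U$ for which the odd function $G=\nabla_UK|_V$ satisfies
$$
\int G\,dv=0,\qquad\int G\otimes v\,dv=0. \tag{3}
$$
Choose an inner product that makes $V,U,Z$ orthogonal and puts $\operatorname{supp}K$ in the unit ball. Write $x=(v,u,z)$, $\pi x=v$ and $x'=(u,z)$.

**Proposition 3.3.** *There is $\delta=\delta(K,V)>0$ with the following property. Let $\nu$ be a Radon measure, and let $E\subset\{|v|\le4,\ |x'|\le\delta\}$ be compact. Suppose that*

*(H1) $\big|r^{-m}\int K((y-x)/r)\,d\nu(y)-1\big|\le\delta$ for $x\in E$ and $0<r\le1$;*

*(H2) $\nu(\{|v|\le4,\ |x'|\le2\}\setminus E)\le\delta^2$;*

*(H3) $\big|\int_E\zeta(\pi x)\,d\nu-\int\zeta\,dv\big|\le\delta$ for every $1$-Lipschitz $\zeta$ supported in $\{|v|\le4\}$.*

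*Then some Lipschitz graph over $V$ meets $E$ in positive $\nu$-measure.*

The proof is in the supplement.

### 3.3 Limit theory

**Theorem 3.4.** *Let $K$ be admissible and $d>0$. There is $\eta=\eta(K,d)>0$ with the following property. For a Radon measure $F$ on $\mathbb R^q$, put*
$$
\mathcal A=\{x:\ 0<\Theta^*(x)\le(1+\eta)\,\Theta_*(x)<\infty\}.
$$
*If $F(\mathcal A)>0$, then $d\in\{1,\dots,q\}$ and $F|_{\mathcal A}$ is $d$-rectifiable.*

*Proof.* Passing to a mixture of dilates preserves the inequalities defining $\mathcal A$. We may therefore suppose that $K$ satisfies Assumptions 1 and 2. The upper $d$-density is finite on $\mathcal A$, so $F|_{\mathcal A}\ll\mathcal H^d$.

Suppose the assertion fails for $\eta=1/i$, for every $i$. After multiplying the $i$-th counterexample by a constant, we can find a compact set $E_i$ of positive measure on which $|\Theta_h-1|\le3/i$ for all $h$ below a common threshold. If $d\in\{1,\dots,q\}$, we choose $E_i$ in the purely unrectifiable part.

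Blow up at a density point of $E_i$, keeping the name $E_i$ for the rescaled set. We obtain measures $\nu_i$ with $0\in E_i$ and $\nu_i(B(0,i)\setminus E_i)\le1/i$, whose kernel averages are within $3/i$ of $1$ on $E_i$ for $h\le i$. A subsequence converges. Every support point of the limit is a limit of points of $E_i$, so the limit is $(K,d)$-uniform.

By Lemma 3.2, $d\in\{1,\dots,q\}$. After further rescaling and a diagonal selection, $\nu_i$ converges to the normalized Lebesgue measure of a $d$-plane $V$. We still have $\nu_i(B\setminus E_i)\to0$ for bounded $B$, and the error in (H1) tends to zero. For large $i$, Proposition 3.3 applies to $E_i\cap\{|v|\le4,\ |x'|\le\delta\}$. This contradicts the choice of $E_i$. ∎

**Corollary 3.5.** *Let $K$ be as in Lemma 3.1, let $d>0$, and let $X_1,X_2,\dots$ be i.i.d. with law $F$. Put $h_n=n^{-a}$, where $0<a<1/q$. The following are equivalent.*

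1. *$\Theta_h(x)$ has a limit in $(0,\infty)$ for $F$-almost every $x$.*
2. *$d$ is an integer and $F$ is $d$-rectifiable.*
3. *For $F$-almost every $x$, $(nh_n^d)^{-1}\sum_{i\le n}K((X_i-x)/h_n)$ converges in probability to a constant in $(0,\infty)$.*

*The limit is $f_X(x)\int_{T_x}K\,d\mathcal H^d$, where $f_X=dF/d\mathcal H^d$ and $T_x$ is the approximate tangent plane.*

*Proof.* Theorem 3.4 gives 1 ⇒ 2. For rectifiable $F$, the measures $h^{-d}F(x+h\,\cdot)$ converge to $f_X(x)\mathcal H^d|_{T_x}$ almost everywhere [13, Chapter 16]. The discontinuities of $K$ are null for this limit. This gives 2 ⇒ 1 and the formula.

Every $F$ satisfies $\liminf_hh^{-q}F(B(x,h))>0$ almost everywhere. By Chebyshev's inequality, the estimator divided by its mean $\Theta_{h_n}(x)$ tends to $1$ in probability. Finally, $h^d\Theta_h(x)$ is monotone in $h$ and $h_{n+1}/h_n\to1$. Hence 1 ⇔ 3. ∎

**Remark 1 (On nearby windows).** Let $d$ be an integer and $B_p$ the $\ell^p$ ball, $1<p<\infty$. Suppose a Borel set $W$ satisfies $B_p\subset W\subset(1+\eta)^{1/d}B_p$. Wherever $h^{-d}F(x+hW)$ has a positive finite limit, $x$ belongs to the set $\mathcal A$ for $B_p$. Rectifiability therefore follows for such $W$ as well, including polytopes close to $B_p$.

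### 3.4 Specification testing

The statistic of [7, 19] is built from $H_h=e_1e_2K((X_1-X_2)/h)$, where the $(X_i,e_i)$ are i.i.d. regressors and errors. Suppose that $\mu_2(x)=\mathbb E[e^2\mid X=x]$ is bounded away from zero and infinity. Define the local variance
$$
s_h^2(x)=h^{-d}\,\mathbb E[H_h^2\mid X_1=x]=\mu_2(x)\,h^{-d}\int K^2\Big(\frac{y-x}h\Big)\mu_2(y)\,dF(y).
$$

**Corollary 3.6.** *Let $K$ be as in Lemma 3.1(a), and let $d>0$. Then $s_h^2$ has a positive finite limit almost everywhere if and only if $d$ is an integer and $F$ is $d$-rectifiable. In that case, if also $F(B(x,h))\lesssim h^d$ uniformly,*
$$
\lim_{h\downarrow0}2h^{-d}\,\mathbb E H_h^2=2\,\mathbb E\Big[\mu_2^2(X)f_X(X)\int_{T_X}K^2\,d\mathcal H^d\Big].
$$
*If $d$ is not an integer, or $F$ is purely $d$-unrectifiable, then $\limsup s_h^2>(1+\eta)\liminf s_h^2$ at almost every point where both are positive and finite. Here $\eta=\eta(K^2,d)$.*

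*Proof.* Apply Theorem 3.4 and Corollary 3.5 to $K^2$ and the measure $\mu_2\,dF$, normalized. The displayed limit follows by dominated convergence. ∎

## 4. Discussion

For the kernels of Lemma 3.1, assuming a positive pointwise limit under power normalization is the same as assuming that the regressors are rectifiable. On other Ahlfors–David regular designs, the local variance of the test oscillates on a set of positive probability, by a factor that does not depend on the design. This supports the use of self-normalization in [7]. It does not exclude convergence of the averaged quantity $h^{-d}\mathbb EH_h^2$, in which oscillations at different points may cancel.

The constant $\eta$ comes from compactness and is not explicit. The proof also needs the strict inequality $\kappa>\bar p$. For the $\ell^1$ ball and the cube, the creases of the norm contribute at the same order as the excess mass, and the argument gives no conclusion.

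---

# Supplement

## 5. Auxiliary lemmas

We use the coordinates of Proposition 3.3. Let $H(v)$ be the second derivative of $u\mapsto K(v+u)$ at $0$, in the sense of Assumption 2. It is even, integrable and compactly supported. Write $H[u]=u^\top Hu$. For $\xi\in V$, define the real symmetric matrices
$$
S(\xi)=\int(\cos\xi\!\cdot\!v-1)H\,dv,\quad Q(\xi)=-\frac12\int(\xi\!\cdot\!v)^2H\,dv,\quad P(\xi)=\int_{1/2}^1\hat G(\tau\xi)\hat G(\tau\xi)^*\,d\tau .
$$

**Lemma 5.1.** *We have $Q(\xi)\gtrsim|\xi|^2$ and, for some $\Lambda>0$, $S(\xi)+\Lambda P(\xi)\gtrsim\min(|\xi|^2,1)$.*

*Proof.* Fix a unit vector $u\in U$ and $\xi\neq0$. Choose an even smooth bump $\beta\ge0$ that is nonzero somewhere on $V$ and supported where $-\log K|_Y$ is strongly convex. For small $c>0$, the function
$$
K^+(v,y)=K(v+yu)\exp\{cy^2\beta(v+yu)\}
$$
is even and log-concave on $V\times\mathbb R$. Its first two derivatives in $y$ at $0$ are $G\cdot u$ and $H^+=H[u]+2cK\beta$. Let $g(s,y)$ be its marginal under $v\mapsto s=\xi\cdot v$. This is log-concave by [15]. We obtain three inequalities.

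First, $y\mapsto\int K^+dv$ is even and log-concave. Hence $\int H^+\le0$, and $\int H[u]<0$.

Second, Ball's extension of Busemann's theorem [1] says that $x\mapsto(\int_{\mathbb R}g(\tau x)\,d\tau)^{-1}$ is a norm for an even log-concave $g$ with positive finite integral. Thus $1/I$ is convex, where $I(a)=\int g(s,as)\,ds$. By (3), $I'(0)=0$. Apply this after convolving $K^+$ along $V$ with an even log-concave mollifier, so that $I$ is $C^2$. Then $I''(0)\le0$. Removing the mollifier gives $\int(\xi\cdot v)^2H^+\le0$, so $Q(\xi)[u]>0$.

Third, suppose $P(\xi)[u]=0$. As $\hat G$ is entire, $\hat G(\tau\xi)\cdot u=0$ for all $\tau$. Hence $\partial_yg(s,0)=0$ for all $s$, and log-concavity gives $g(s,y)\le g(s,0)$ wherever $g(s,0)>0$. Also, $H^+=0$ almost everywhere on $V\cap\{K=0\}$. The marginal of $H^+$ is therefore nonpositive, and $S(\xi)[u]>0$.

The second inequality gives the bound on $Q$ and handles small $\xi$. The first, with the Riemann–Lebesgue lemma, handles large $\xi$. The third gives the result on the remaining compact annulus for large $\Lambda$. ∎

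### The stopping scales

From now on, assume (H1)–(H3) and that every Lipschitz graph over $V$ is null for $\mu:=\nu|_E$. Let $\sigma=\pi_\#\mu$ and $f=\sigma-dv$. Let $\sigma^\circ$ be the projection of $\nu$ restricted to the set in (H2). Write $[B]=\pi^{-1}(B)$, and compute $\Theta_r$ with $\mu$ and exponent $m$. Note that $\mu(B(x,r))\lesssim r^m$.

Let $\lambda$ be small, and set
$$
\varepsilon=\lambda^{4D+4},\qquad N\text{ an integer with }N>(4D+4)(4m+2\bar p).
$$
We always choose $\delta$ last. The symbol $o(1)$ refers to $\delta\to0$ followed by $\lambda\to0$. The symbol $o_\delta(1)$ refers to $\delta\to0$ with everything else fixed.

For $a\in(0,1)$, an *$a$-defect* is a pair $(w,s)\in V\times(0,\infty)$ of one of two kinds:

- *steep*: $w=\pi x$ and $s=|x'-y'|/a$, for distinct $x,y\in E$ with $|x'-y'|\ge a|\pi x-\pi y|$;
- *lossy*: $\sigma^\circ(B(w,s))\ge\delta s^m$.

All sizes $s$ are $o_\delta(1)$. Points of $E$ that belong to no $\varepsilon$-steep pair lie on a Lipschitz graph, so they are $\mu$-null. We can therefore choose $t\in(0,\delta)$ such that the set $\mathcal S$ of centres in $B(0,1/2)$ of steep $\varepsilon$-defects of size at least $t$ satisfies $\sigma(\mathcal S)\gtrsim1$. Define
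$$
\rho_a(v)=\delta t\vee\sup_{a\text{-defects}}\Big(s-\frac{|v-w|}{10}\Big),\qquad R(v)=t\vee\sup_{\varepsilon\text{-defects}}\Big(\frac s\varepsilon-\varepsilon|v-w|\Big).
$$
The function $\rho_a$ is $\frac1{10}$-Lipschitz and $R$ is $\varepsilon$-Lipschitz. Also $\rho_a\le\rho_\varepsilon\le\varepsilon R=o_\delta(1)$ for $a\ge\varepsilon$. For $r\ge\rho_a(v)$, the definitions give
$$
|x'-y'|\le2ar\quad\text{for }x,y\in E\cap[B(v,r)],\qquad\sigma(B(v,r))\lesssim r^m. \tag{S1}
$$
For $x\in E$ with $|\pi x|\le3$ and $r\le1$, they give
$$
|\Theta_r(x)-1|\lesssim\delta\,(1+\rho_a(\pi x)/r)^m. \tag{S2}
$$
In particular, $\mu(B(x,r))\gtrsim r^m$ whenever the right side of (S2) is small.

**Lemma 5.2.** *Let $a$ and $\delta$ be small, $|v|\le2$ and $\rho_a(v)\le r\le1$. Every polynomial $\mathsf p$ of degree at most $D$ satisfies*
$$
\sup_{B(v,r)}|\mathsf p|\lesssim r^{-m}\int_{B(v,r)}|\mathsf p|\,d\sigma .
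$$

*Proof.* It suffices to show that $r^{-m}\sigma(v+r\,\cdot)$ tends to Lebesgue measure on $\{|w|<2\}$ along any sequence with $a,\delta\to0$. If $r$ stays away from zero, this is (H3).

If $r\to0$, then (S1) and (S2) show that any limit $\sigma_\infty$ satisfies $K_\tau*\sigma_\infty=1$ on its support for all $\tau>0$. Such a measure is absolutely continuous, with density $1$ almost everywhere on its support. Since $\int_VK=1$, taking $\tau$ large shows that $\sigma_\infty$ is either zero or Lebesgue measure.

Suppose it is zero. By continuity between $r$ and $1$, we can choose other radii at which a fixed bump has half its Lebesgue integral. A limit along those radii is neither zero nor Lebesgue measure, a contradiction. ∎

Fix such an $a=a_0$, small also in terms of $\mathcal L$, and write $\rho=\rho_{a_0}$. Put $\Gamma(u,z)=|u|^2+|z|^p$. For $c\in U\oplus Z$, define
$$
\gamma_{r,c}(x)=\sqrt\delta+\Gamma\Big(\frac{x'-c}r\Big)^{1/2}+\Big(\frac{\rho(\pi x)}r\Big)^{\bar p/2}.
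$$
For $r\le s$ we have $\gamma_{r,c}\le(s/r)^{\bar p/2}\gamma_{s,c}$.

**Lemma 5.3.** *There is a constant $C$ with the following property. Let $B=B(v_0,s)$, with $s\ge\rho(v_0)$ and $CB\subset B(0,2)$. Let $\zeta$ be supported in $B$, with $s^j|\nabla^j\zeta|\le1$ for $j\le D$. Then, for every $c$,*
$$
\Big|\int\zeta\,df\Big|\lesssim\int_{[CB]}\gamma_{s,c}\,d\mu .
$$

*Proof.* We first show that, for $r\le s$ and $g=K_r*f$,
$$
\int_B|g|\,dv\lesssim\int_{[4B]}\gamma_{r,c}\,d\mu. \tag{S3}
$$
If $x\in E$ and $\rho(\pi x)\le2r$, then (S1), (S2) and $|K(v+u+z)-K(v)|\lesssim|u|+|z|^p$ give
$$
|g(\pi x)|\lesssim\delta+r^{-m}\int_{[B(\pi x,r)]}\Gamma\Big(\frac{x'-y'}r\Big)^{1/2}d\mu(y).
$$
If $\rho(v)\le r$, polynomial approximation and Lemma 5.2 give
$$
|g(v)|\lesssim\rho(v)^{-m}\int_{B(v,\rho(v))}|g|\,d\sigma+(\rho(v)/r)^{\kappa-1}. \tag{S4}
$$
Integrate (S4), using Fubini's theorem, (S1) and $\kappa-1>\bar p/2$. Lebesgue integrals of powers of $\rho$ are bounded by the corresponding $\sigma$-integrals, by Lemma 5.2 with $\mathsf p=1$. On $\{\rho>r\}$, use $|g|\le1+K_r*\sigma$. Its integral there is bounded by the $\rho$-term of $\gamma_{r,c}$. This proves (S3).

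Next we use a local reproducing formula, as in Rychkov [16]. Let $T_j$ be convolution with $K_{2^{-j}s}$ and let $\Pi_j=I-(I-T_j)^{D+1}$. Then $\Pi_j\zeta\to\zeta$ uniformly, $\Pi_0$ has the factor $T_0$, and
$$
\Pi_{j+1}-\Pi_j=(T_{j+1}-T_j)\sum_{i=0}^D(I-T_j)^i(I-T_{j+1})^{D-i}.
$$
Hence $\zeta=\sum_jT_j\zeta_j$, where $|\zeta_j|\lesssim2^{-jD}$ and $\zeta_j$ is supported in $(D+1)B$. Apply (S3) to each term. The series converges because $D>\bar p/2$. ∎

### The energy

Partition $V$ into dyadic cubes $I$ with side comparable to $\lambda^2R$. Consider those meeting $B(0,7/4)$. At the scale of $I$, (S1) gives $\gamma\lesssim\varepsilon^{1/2}$ for a suitable $c$. Sandwich $\mathbf 1_I$ between smooth functions with relative transition width $\lambda^2$. Lemma 5.3 yields
$$
\sigma(I)/|I|=1+O(\lambda^2+\lambda^{-2D}\varepsilon^{1/2})=1+O(\lambda^2). \tag{S5}
$$
Choose a measurable function $\bar x=(\bar u,\bar z)$ whose law on each $I$, under normalized Lebesgue measure, is the law of $x'$ under normalized $\mu|_{[I]}$. We can then replace $(x',d\mu)$ by $(\bar x,dv)$ in single and double integrals. The only errors come from (S5) and from the oscillation of the other factors over these cubes.

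Let $C_*$ be a large constant, fixed below. Let $\chi$ be a smooth cutoff equal to $1$ on $B(0,3/4)$ and supported in $B(0,1)$. Define
$$
b(v)^2=R(v)^{-m}\min_c\int_{[B(v,C_*R(v))]}\gamma_{R(v),c}^2\,d\mu,\qquad\mathcal G=\int\chi^2b^2\,dv .
$$
By (S1), $b$ is bounded.

**Lemma 5.4.** *(i) $\mathcal G\gtrsim\varepsilon^{4m+2\bar p}$.*

*(ii) There is $e\ge0$ with $\int_{B(0,3/2)}e\lesssim\delta$ such that, on that ball,*
$$
b(v)^2\lesssim\int_{|h|\le2C_*}\Gamma\Big(\frac{\bar x(v+R(v)h)-\bar x(v)}{R(v)}\Big)dh+e(v).
$$

*Proof.* (i) For $v\in\mathcal S$, choose an $\varepsilon$-defect with $s/\varepsilon-\varepsilon|v-w|\ge R(v)/2$. Then $v\in B(w,s/\varepsilon^2)$ and $s/\varepsilon\le R(w)\le2s/\varepsilon$. The $5r$-covering lemma and (S1) give disjoint balls of this form with $\sum s^m\gtrsim\varepsilon^{2m}$. The lossy defects contribute at most $\delta$ to this sum.

For a steep defect, $|x'-y'|=\varepsilon s$. Given $c$, one of the two heights is at least $\varepsilon s/2$ from $c$. By (S2), the ball of radius $\varepsilon s/4$ around that point has mass $\gtrsim(\varepsilon s)^m$. Hence $b^2\gtrsim\varepsilon^{2m+2\bar p}$ on $B(w,s)$. Summing proves (i).

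(ii) Take $c=\bar x(v)$ and write $R=R(v)$. Only the $\rho$-term needs an estimate. At each $v_1\in B(v,C_*R)$ with $\rho(v_1)>\delta t$, choose an $a_0$-defect with $s-|v_1-w|/10\ge\rho(v_1)/2$. Then $v_1\in B(w,10s)$, $\rho(w)\le2s$ and $s\lesssim\varepsilon R$.

Select disjoint balls $B(w,10s)$ whose fivefold enlargements cover these points. By (S1), the integral of $(\rho/R)^{\bar p}$ over them is $\lesssim\sum(s/R)^{\bar p}s^m$. As in (i), a steep term is $\lesssim\int_{[B(w,10s)]}\Gamma((x'-c)/R)\,d\mu$. A lossy term is at most $\sigma^\circ(B(w,s))/\delta$. We may thus take
$$
e(v)=\delta+\frac{\sigma^\circ(B(v,2C_*R))}{\delta R^m},
$$
whose integral is $O(\delta)$ by (H2). ∎

### Localization

We cancel low-order moments by a generalized jackknife [18]. For a large number $B_0$, put $t_0=1$ and $t_i=iB_0$ for $1\le i\le N$. Let $c_i=\prod_{l\ne i}t_l^2/(t_l^2-t_i^2)$. Then
$$
\sum_ic_i=1,\qquad\sum_ic_it_i^{2j}=0\ \ (1\le j\le N),\qquad c_i=O(B_0^{-2})\ \ (i\ge1).
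$$
Let $\varphi\in C_c^\infty(V)$ be even and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,N+D+2$. For $A\ge1$, define
$$
M(v,u)=\sum_ic_it_i^{-m}K\Big(\frac{v+u}{t_i}\Big),\qquad J=M*\varphi_{1/A}.
$$
Regard both as functions on $\mathbb R^q$ that do not depend on $z$.

Section 6 fixes $B_0$ and an even probability density $\Phi\in C_c^\infty(V)$, in terms of $K$, $V$ and $N$ only. We then take $C_*$ large enough to contain the supports of $J$ and $\Phi$ and the fixed enlargements used below. Implied constants may depend on these choices. They do not depend on $A$ unless this is indicated.

Choose a smooth partition of unity $\sum_j\theta_j^2=1$ on $V$. Here $\theta_j$ is supported in $B(v_j,R_j/\lambda)$, $R_j=R(v_j)$, the tripled balls have bounded overlap, and $|\nabla^i\theta_j|\lesssim(\lambda/R_j)^i$.

To work *on a patch* means to fix $j$ with $|v_j|\le1$ and rescale so that $v_j=0$ and $R_j=1$. We write $\theta=\theta_j$ and $\mathcal E=\int_{B(0,3/\lambda)}b^2$. We also translate $U$ so that $\bar u$ has mean zero on $B(0,2/\lambda)$. Chaining unit increments gives the Poincaré inequality
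$$
\int_{B(0,2/\lambda)}|\bar u|^2\lesssim\lambda^{-2}\mathcal E. \tag{S6}
$$

**Lemma 5.5.** *On a patch, uniformly in $|v|\le2/\lambda$:*

*(i) $|\int\zeta\,df|\le o(1)\,b(v)\|\zeta\|_{C^{D+1}}$ for $\zeta$ supported in $B(v,NB_0+2)$;*

*(ii) $|G_\tau*\bar u(v)|\le o(1)\,b(v)$ for $\tau\in[1/2,1]$.*

*Proof.* Fix $\tau\in(0,1]$. Pairs within horizontal distance $\tau$ have height differences at most $2\varepsilon\tau$. Moreover,
$$
K(v+u+z)=K(v)+G(v)\cdot u+o(\Gamma(u,z)^{1/2})
$$
uniformly in $v$ as $(u,z)\to0$. Insert this in $\Theta_\tau(x)=1+O(\delta)$, pass to $\bar u$, and use $\int G=0$. The function
$$
g=K_\tau*f-\tau^{-1}G_\tau*\bar u
$$
then has $L^1(\sigma)$ norm $o(b(v))$ on $B(v,NB_0+3)$.

On a ball $B(w,\rho(w))$ in this region, $g$ is within $O_\tau(\rho(w)^{\kappa-1})+o(b(v))$ of a polynomial. Here we used the uniform continuity of $G$. Since $\kappa-1>\bar p/2$ and $\rho\lesssim\varepsilon$, the argument of (S4) shows that $g$ has $L^1(dv)$ norm $o(b(v))$ on $B(v,NB_0+2)$. These bounds are uniform for $\tau$ bounded away from zero.

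For $\|\zeta\|_{C^{D+1}}\le1$, write
$$
\int\zeta\,df=\int(\zeta-K_\tau*\zeta)\,df+\int\zeta g\,dv+\tau^{-1}\int\zeta\,(G_\tau*\bar u)\,dv.
$$
The first term is $O(\tau b(v))$ by Lemma 5.3. So is the third, because (3) gives $G_\tau*\zeta=O(\tau^2)$ and allows a constant to be subtracted from $\bar u$. As $\tau$ is arbitrary, (i) follows.

For $\tau\in[1/2,1]$, part (i) and the bound on $g$ show that $G_\tau*\bar u/b(v)$ tends to zero in distributions near $v$. These functions are bounded and equicontinuous, which proves (ii). ∎

**Lemma 5.6.** *On a patch,*
$$
\Big|\iint\theta^2(\pi x)\,(M-J)(x-y)\,d\mu\,d\mu\Big|\lesssim\big(A^{\bar p-\kappa}+o(1)\big)\mathcal E+\lambda^{N-m}.
$$

*Proof.* Write $\varphi_{1/2}-\varphi=\sum_{|\beta|=N+1}\partial^\beta\psi^\beta$, where each $\psi^\beta\in C_c^\infty(V)$ annihilates polynomials of degree at most $D$. Then $M-J$ is the sum, over $\beta$ and $r\in\{2^{-j}/A:j\ge0\}$, of
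$$
r^{N+1}\partial_v^\beta L,\qquad L=M*\psi_r^\beta .
$$
Let $m_r$ be the right side of (2), cut off outside a fixed large ball. Up to constants, it bounds $L$ and its derivatives scaled by $r$, of any fixed order in $v$ and of order at most two in $u$.

Evaluate at $x-y$. Read one derivative as a derivative in $\pi y$, and move the other $N$ past $\theta^2$ by Leibniz's rule. The term in which all $N$ fall on $\theta^2$ contributes $O(r^N\lambda^{N-m})$. The others have the form
$$
r^2\iint\partial_{\pi x}\partial_{\pi y}\Xi(x,y)\,d\mu\,d\mu, \tag{S7}
$$
where $\Xi$ and the same scaled derivatives are $O(m_r(x-y))$.

*Reduction to a positive kernel.* Put $\alpha(x)=1$ if $\rho(\pi x)>r$. Otherwise put
$$
\alpha(x)=1\wedge\inf_c\ r^{-m}\int_{[B(\pi x,Cr)]}\gamma_{r,c}\,d\mu .
$$
Let $\zeta(v,u)$ be supported in a ball $B\subset Y$ of radius $r$. Suppose its scaled derivatives are bounded, up to order $D+1$ in $v$ and one in $u$. We claim that
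$$
r\Big|\int\partial_v\zeta\,d\mu\Big|\lesssim\int_{(2B)\times Z}\alpha\,d\mu .
$$
This is trivial unless $B\times Z$ contains a point $x_0\in E$ with $\rho(\pi x_0)\le r$. In that case, replace $u$ in $\zeta$ by the $U$-component of $c$, at cost $O(\gamma_{r,c})$. The resulting $v$-derivative has Lebesgue integral zero, so Lemma 5.3 applies. Together with the trivial bound $O(r^m)$, it bounds the left side by $Cr^m\alpha(x)$ for every $x\in E\cap B(x_0,r)$. This ball has mass $\gtrsim r^m$, which proves the claim.

Use a partition of unity at scale $r$ in each variable, and apply the claim twice. This bounds (S7) by a constant times
$$
\iint m_r(x-y)\,\alpha(x)\alpha(y)\,d\mu\,d\mu, \tag{S8}
$$
with both points over $B(0,2/\lambda)$.

*Mass of slabs.* Let $\ell\in\mathcal L$ and $s\le1$. Over a ball of fixed radius, consider the points $y\in E$ with $|\ell(y-x)|\le s$ and $\rho(\pi y)\le s$. Choose among them a maximal family with $s$-separated projections. For two members at horizontal distance $l$, (S1) gives
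$$
|\ell(\pi y_1-\pi y_2)|\le2s+Ca_0l.
$$
As $a_0$ is small, their orthogonal projections onto $V\cap\ker\ell$ are at least $l/2$ apart once $l\ge C's$. The family therefore has $O(s^{1-m})$ members, and the points considered have total mass $O(s)$. This bound is trivial for $s>1$. Summing over dyadic slabs gives
$$
\int_{\{\rho(\pi y)\le s\}}m_r(x-y)\,d\mu(y)\lesssim r^{\kappa-1}s\qquad(s\ge r). \tag{S9}
$$

*Summation.* Jensen's inequality and (S1) give $\int_{\{\rho\le r\}}\alpha^2\,d\mu\lesssim r^{-\bar p}\mathcal E$. By (S9) with $s=r$, the part of (S8) where both values of $\rho$ are at most $r$ is $O(r^{\kappa-\bar p}\mathcal E)$. These terms sum to $O(A^{\bar p-\kappa}\mathcal E)$.

For the remaining part, symmetry lets us assume that $\rho(\pi y)\le\rho(\pi x)$ and $\rho(\pi x)>r$. By (S9), it is $O(\int_{\{\rho>r\}}r^{\kappa-1}\rho\,d\mu)$. These terms sum to $O(\int\rho^\kappa d\mu)=O(\varepsilon^{\kappa-\bar p}\mathcal E)$. ∎

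## 6. Proofs

### Proof of Proposition 3.3

We derive an upper bound on $\mathcal G$ that contradicts Lemma 5.4(i). Steps 1–3 take place on a patch. Write $\Delta_hy(v)=y(v+h)-y(v)$.

**Step 1: the $Z$-coordinates.** By (S2), $\sum_ic_i\Theta_{t_i}=1+O(\delta)$ on $E$ over the patch. Integrating against $\theta^2d\mu$ gives
$$
\iint\theta^2M(x-y)\,d\mu\,d\mu-\int\theta^2d\mu=T+O(\delta\lambda^{-m}), \tag{S10}
$$
where $T$ is the change in the double integral caused by deleting the $z$-coordinates.

For a small fixed $r_0$, let $\mathfrak z(v)=\int_{|h|\le r_0}|\Delta_h\bar z(v)|^p\,dh$. By part 1 of Assumption 2, the term $i=0$ of $T$ is at least $c\int\theta^2\mathfrak z-o(\mathcal E)$. Each other term is at most
$$
C|c_i|\,t_i^{-m-p}\iint_{|h|\le2t_i}\theta^2|\Delta_h\bar z|^p+o(\mathcal E)\ \le\ C'|c_i|\int\theta^2\mathfrak z+o(\mathcal E)
$$
in absolute value. The last inequality follows by splitting $h$ into $\lceil2t_i/r_0\rceil$ equal steps, and $C'$ does not depend on $B_0$. For large $B_0$, therefore,
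$$
T\ge c\int\theta^2\mathfrak z-o(\mathcal E). \tag{S11}
$$

**Step 2: expansion in the $U$-coordinates.** By Lemma 5.6 we may replace $M$ by $J$ in (S10). We have
$$
J(v,u)=J_0(v)+G_J(v)\cdot u+\tfrac12H_J(v)[u]+o(|u|^2)
$$
uniformly in $v$, with coefficients in $C_c^\infty(V)$. The relevant height differences are $O(\varepsilon)$, so the remainder contributes $o(\mathcal E)$. Parity, (3) and the choice of $c_i$ and $\varphi$ give
$$
J_0*\theta^2=\theta^2+O(\lambda^N),\qquad G_J*\theta^2=O(\lambda^N).
$$

The term of order zero, after subtracting $\int\theta^2d\mu$, equals
$$
\int(J_0*\theta^2)\,df+\int\theta^2(J_0*f)\,df=\int\theta^2df+O(\lambda^{N-m})+o(\mathcal E).
$$
Here we used Lemma 5.5(i) and a partition of unity at unit scale.

Since $G_J$ is odd, the term of order one equals
$$
\int u\cdot(G_J*\theta^2+\Omega)\,d\mu,\qquad\Omega=\theta^2\,G_J*f+G_J*(\theta^2f).
$$
Its first part is $O(\lambda^{N-m})$, because $|u|\le1$ on the patch. We have $|\Omega|+|\nabla\Omega|\lesssim_Ab$. By (S5) and (S6), the second part differs by $O_A(\lambda\mathcal E)$ from
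$$
\int\bar u\cdot\Omega\,dv=-\int\big[G_J*(\theta^2\bar u)+\theta^2\,G_J*\bar u\big]\,df.
$$
By $\int G_J=0$ and (S6), the squared $C^{D+1}$ norms of the bracket over unit cubes sum to $O_A(\mathcal E)$. Lemma 5.5(i) shows that this integral is $o(\mathcal E)$.

In the term of order two we pass to $\bar u$, at cost $o(\mathcal E)$. With (S11), we obtain
$$
\int\theta^2df\ \ge\ -\frac12\iint\theta^2(v)H_J(h)[\Delta_h\bar u(v)]\,dh\,dv+c\int\theta^2\mathfrak z-\mathrm{Err}, \tag{S12}
$$
where $\mathrm{Err}=(CA^{\bar p-\kappa}+o(1))\mathcal E+C_A\lambda^{N-m}$.

**Step 3: positivity.** Let $S_M$ and $S_J$ be defined as $S$ was, with $M$ and $J$ in place of $K$. Then $S_M(\xi)=\sum_ic_it_i^{-2}S(t_i\xi)$. For $\tau\ge1$ we have $\tau^{-2}|S(\tau\xi)|\lesssim\min(|\xi|^2,1)$. We can thus fix $B_0$ so large that Lemma 5.1 also holds with $S_M$ in place of $S$.

Near zero, $S_J=Q+O(|\xi|^4)$ uniformly in $A$. Also $S_J\to S_M$ uniformly as $A\to\infty$. Let $\Phi$ be a fixed even smooth bump of integral one, dilated by a large factor $B_1$. For all large $A$,
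$$
S_J-\hat\Phi^2Q+\Lambda P\ \gtrsim\ \min(|\xi|^4,1)\ \gtrsim\ |1-\hat\Phi|^2. \tag{S13}
$$
Indeed, on a small ball about zero, $(1-\hat\Phi^2)Q\gtrsim|\xi|^2\min(1,B_1^2|\xi|^2)$ dominates the quartic error. Outside that ball, $\hat\Phi^2Q\to0$ uniformly as $B_1\to\infty$.

For a linear map $L:V\to U$, put $\mathcal Q(L)=-\frac12\int H(h)[Lh]\,dh$. This is unchanged if $H$ is replaced by $H_J$. For $y:V\to U$, define
$$
\mathfrak q(y)(v)=-\frac12\int H_J(h)[\Delta_hy(v)]\,dh-\mathcal Q(\nabla\Phi*y(v)).
$$
This is a bounded quadratic form in the increments of $y$ at $v$, and it vanishes on affine functions. Its integral over $v$ has symbol $S_J-\hat\Phi^2Q$.

Let $w=\theta\bar u$. For bounded $h$,
$$
\Delta_hw=\theta\,\Delta_h\bar u+(h\cdot\nabla\theta)\,\bar u+O(\lambda|\Delta_h\bar u|+\lambda^2|\bar u|). \tag{S14}
$$
By (S6), the first two terms have $L^2$ norm $O(\sqrt{\mathcal E})$, and the last has norm $O(\lambda\sqrt{\mathcal E})$. The second term is linear in $h$, so $\mathfrak q$ vanishes on it.

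The cross terms between the first two have the form $\int g\,\bar u_i\,(\Psi*\bar u_l)$. Here $g=\theta\,\partial\theta$, and $\Psi\in C_c^\infty$ annihilates affine functions, so $|\hat\Psi|\lesssim_A\min(|\xi|^2,1)$. Introduce the seminorm
$$
\|y\|_\sharp^2=\int\min(|\xi|^2,1)|\hat y|^2\,d\xi\asymp\iint_{|h|\le1}|\Delta_hy|^2 ,
$$
and let $\tilde\theta$ be a slightly wider cutoff than $\theta$. By Plancherel's theorem and (S6), each cross term is $\lesssim_A\|g\bar u\|_\sharp\|\tilde\theta\bar u\|_\sharp\lesssim\lambda\mathcal E$. Hence
$$
\int\theta^2\mathfrak q(\bar u)=\int\mathfrak q(w)+o(\mathcal E).
$$

Convolution with $G_\tau$ and the map $y\mapsto y-\Phi*y$ also annihilate affine functions. By (S14) and Lemma 5.5(ii),
$$
\int_{1/2}^1\|G_\tau*w\|_2^2\,d\tau=o(\mathcal E),\qquad\|w-\Phi*w\|_2^2=\int\theta^2|\bar u-\Phi*\bar u|^2+o(\mathcal E).
$$
Apply (S13) to $\hat w$ and insert the result in (S12):
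$$
\int\theta^2df\ \ge\ \int\theta^2\mathcal Q(\nabla\Phi*\bar u)+c\,\mathcal W-\mathrm{Err},\qquad\mathcal W=\int\theta^2\big(|\bar u-\Phi*\bar u|^2+\mathfrak z\big). \tag{S15}
$$
In the other direction, use Lemma 5.4(ii). Split $\bar u$ into $\Phi*\bar u$ and the remainder, and chain the increments of $\bar z$. This gives
$$
\int\theta^2b^2\lesssim\int\theta^2|\nabla\Phi*\bar u|^2+\mathcal W+o(\mathcal E)+\int\theta^2e. \tag{S16}
$$

**Step 4: summation over patches.** The form $\mathcal Q$ is known to be positive only on rank-one maps, so we treat it globally. In the original coordinates put $u_*(v)=(\Phi_{R(v)}*\bar u)(v)$. This function is Lipschitz with bounded gradient, and $|u_*|\le\delta$. Since $R$ is $\varepsilon$-Lipschitz, on each patch
$$
|\nabla u_*-\nabla\Phi*\bar u|\lesssim(\varepsilon/\lambda)\,b
$$
almost everywhere. We may therefore use $\nabla u_*$ in (S15) and (S16).

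Multiply these inequalities by $\chi^2(v_j)R_j^m$ and sum over $j$. The patches shrink as $\delta\to0$, so
$$
\sum_j\chi^2(v_j)\theta_j^2=\chi^2+o_\delta(1),\qquad\sum_j\chi^2(v_j)R_j^m\mathcal E_j\lesssim\mathcal G+o_\delta(1),\qquad\sum_j\chi^2(v_j)R_j^m\lambda^{-m}\lesssim1.
$$
By (H3), the left sides of (S15) sum to $o_\delta(1)$. By Plancherel's theorem and Lemma 5.1,
$$
\int\chi^2\mathcal Q(\nabla u_*)=\int\mathcal Q(\nabla(\chi u_*))+o_\delta(1)\ \ge\ c\int\chi^2|\nabla u_*|^2-o_\delta(1).
$$
Combining the two summed inequalities gives
$$
\mathcal G\le\big(CA^{\bar p-\kappa}+o(1)\big)\mathcal G+C_A\lambda^N+o_\delta(1).
$$

Since $\kappa>\bar p$, we can fix $A$ with $CA^{\bar p-\kappa}\le1/4$. For small $\lambda$ and then small $\delta$, it follows that $\mathcal G\le3C_A\lambda^N$. Lemma 5.4(i) gives $\mathcal G\gtrsim\lambda^{(4D+4)(4m+2\bar p)}$. By the choice of $N$, these bounds are incompatible for small $\lambda$. Hence some Lipschitz graph over $V$ has positive $\mu$-measure. ∎
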